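\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm,algorithmic}
\usepackage{enumitem}
\setenumerate[1]{label=(\roman*),itemsep=1pt}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\pref}{\succsim}

\title{The Communication Complexity of the AL Method\\ and of Its Guarantees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The AL method and its generalization GAL divide $m$ objects between two agents with ordinal preferences. The outcome is envy-free in the stochastic dominance sense, and it is complete whenever possible. We ask how many bits the agents must communicate for this. For two agents with strict preferences and even $m$, a deterministic protocol needs $\log_2 m!-m$ bits just to decide whether a complete envy-free assignment exists, which is almost an entire ranking. For strict preferences, computing the GAL outcome with bounded error takes $\Theta(m\log\log m)$ bits. A different rule has all the guarantees of GAL, even with indifferences, and can be computed with bounded error using $O(m)$ bits, which is optimal. No such saving is possible beyond two agents. If $n\ge3$, $n$ divides $m$, and $m\ge n^{1+\varepsilon}$ for a fixed $\varepsilon>0$, then deciding whether $n$ agents have a complete envy-free assignment takes $\Theta(nm\log m)$ bits even with randomization. Up to a constant factor, one cannot improve on asking every agent for her whole ranking.
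\end{abstract}

\section{Introduction}

In the \emph{assignment problem}, $m$ indivisible objects are to be divided without money among $n$ agents, each of whom has ordinal preferences over the objects. An assignment is \emph{envy-free} (EF) if no agent prefers another allocation to her own, whichever positive additive utilities lie behind her preferences. Such an assignment may have to leave some objects in a \emph{contested pile}.

For two agents with strict preferences, the AL method of \citet{BKK14} finds a good EF assignment. \citet{Aziz14} extended it to preferences with indifferences and proved that the outcome of the extension, called GAL, has four properties:
\begin{enumerate}[label=(G\arabic*),leftmargin=3em]
\item it is a maximal EF assignment;
\item it is complete if some complete assignment is EF;
\item it is locally Pareto optimal;
\item no EF assignment Pareto dominates it.
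\end{enumerate}
He also showed that, unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm achieves this for arbitrarily many agents.

A main reason for working with ordinal preferences is that they are easy to elicit. Yet GAL takes the agents' entire preferences as input. These have $\Theta(m\log m)$ bits, while the outcome has only $O(m)$ bits. We determine how much of this communication is necessary. For two agents there are three answers, depending on whether one insists on a deterministic procedure, on the GAL outcome, or only on its guarantees.

\begin{theorem}\label{thm:two}
Consider two agents and $m$ objects.
\begin{enumerate}
\item For even $m$ and strict preferences, every deterministic protocol that decides whether a complete EF assignment exists uses at least $\log_2 m!-m+1$ bits.
\item For strict preferences, the randomized communication complexity of computing the GAL outcome is $\Theta(m\log\log m)$.
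\item Even with indifferences, a randomized protocol finds an assignment satisfying (G1)--(G4) with $O(m)$ bits. For even $m$, (G2) alone requires $\Omega(m)$ bits, already for strict preferences.
\end{enumerate}
\end{theorem}

The first bound is within about one bit per object of the protocol in which one agent hands over her ranking. Our main lower bound shows that the saving in the third part is peculiar to two agents.

\begin{theorem}\label{thm:many}
There are constants $c_0,c_1>0$ such that the following holds for all $n\ge3$ and $m=nK$ with an integer $K\ge c_0\log n$. Every randomized protocol that decides whether $n$ agents with strict preferences have a complete EF assignment uses at least $c_1\,nm\log(m/n)$ bits.
\end{theorem}

For fixed $\varepsilon>0$ and $m\ge n^{1+\varepsilon}$, and in particular for every fixed $n\geq3$, this matches the $O(nm\log m)$ cost of revealing all preferences. Each agent can check an assignment for envy on her own, so the bound also applies to any extension of GAL that retains (G2). It holds whatever the running time and uses no complexity assumption.

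\section{Related work}

Our notion of envy-freeness is also known as necessary envy-freeness \citep{BEL10} and SD envy-freeness \citep{AGMW15}. Earlier lower bounds for it are computational. \citet{BEL10} showed that deciding whether a complete EF assignment exists is NP-complete, and \citet{ASW16,ASW24} showed this for three agents. The latter result is the closest to Theorem~\ref{thm:many}. NP-hardness does not by itself bound communication. We need an encoding of linear size in which many agents can privately constrain the same objects. For two agents, \citet{BKK14} characterized the strict profiles that have a complete EF assignment, and \citet{ASW16} showed that the contested pile can be minimized in polynomial time.

\citet{PR19} initiated the study of communication in discrete fair division. They also found a difference between two and three agents, in a model where valuations over sets of objects have exponential size. \citet{Feige24} studies protocols for share-based fairness and relaxations of envy-freeness under cardinal valuations. \citet{LMSS24} count the comparison and value queries needed for round-robin picking. Communication bounds for ordinal inputs are known in voting \citep{CS05} and stable marriage \citep{GNOR15}. We know of no earlier such bounds for the AL method or for SD envy-free assignment of indivisible objects.

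\section{Preliminaries}

Each agent $i$ has a weak order $\pref_i$ over the set $O$ of objects, with strict part $\succ_i$ and indifference $\sim_i$. An \emph{assignment} $p$ gives disjoint sets $p(i)\subseteq O$ to the agents. It is \emph{complete} if these sets cover $O$. With two agents, $-i$ is the agent other than $i$. We write $[k]=\{1,\dots,k\}$, and logarithms are binary.

\begin{definition}[Top sets and envy-freeness]
A set $S\subseteq O$ is a \emph{top set} of $i$ if $o\succ_i o'$ for all $o\in S$ and $o'\notin S$. We write $A\pref_i^{SD}B$ if $|A\cap S|\ge|B\cap S|$ for every top set $S$ of $i$. An assignment $p$ is \emph{EF} if $p(i)\pref_i^{SD}p(j)$ for all $i,j$. It is \emph{maximal EF} if, in addition, no other EF assignment $q$ has $q(i)\supseteq p(i)$ for all $i$.
\end{definition}

We often use that if $S$ is a top set of two agents, then an EF assignment gives them equally many objects of $S$.

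\begin{definition}[Pareto domination]
An assignment $q$ \emph{Pareto dominates} $p$ if $q(i)\pref_i^{SD}p(i)$ for all $i$, strictly for some $i$. An assignment is \emph{locally Pareto optimal} if no assignment of the same objects Pareto dominates it.
\end{definition}

For strict preferences, GAL repeats the following round. If the agents' best remaining objects differ, each takes her own. If both have the same best object $o^*$, then agent~1 takes $o^*$ and agent~2 takes her next best, provided that the result is EF. Failing that, the same is tried with the roles exchanged. If both attempts fail, or if $o^*$ is the only remaining object, it goes to the contested pile.

\begin{definition}[Protocol]
Each agent knows only her own preferences. In a \emph{protocol}, the agents write bits on a common board, whose contents determine the output. The cost is the worst-case number of bits. A \emph{randomized} protocol may also use public coins and must be correct with probability at least $9/10$ on every profile.
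\end{definition}

A protocol satisfying (G2) decides the existence of a complete EF assignment with $n$ more bits, since each agent can report whether she is envious. We use the following known results on two-party communication.

\begin{fact}[\citealp{JKR09}; see also \citealp{LS10}]\label{fact:tribes}
If Alice holds bits $x_{jt}$ and Bob holds bits $y_{jt}$, a randomized protocol for $\bigwedge_{j\in[g]}\bigvee_{t\in[s]}(x_{jt}\wedge y_{jt})$ needs $\Omega(gs)$ bits. The case $g=1$ is set disjointness \citep{KS92}.
\end{fact}

\begin{fact}\label{fact:gt}
If Alice holds $a_1,\dots,a_k\in[2^\ell]$ and Bob holds $b_1,\dots,b_k\in[2^\ell]$, a randomized protocol that determines for all $t$ whether $a_t\le b_t$ needs $\Omega(k\log\ell)$ bits.
\end{fact}

Fact~\ref{fact:gt} combines the $\Omega(\log\ell)$ bound on the information complexity of one comparison \citep[Corollary~2]{BW12} with the direct sum property of information complexity \citep{BBCR10,BR11}.

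For upper bounds, we let two agents make \emph{equality queries}: each privately chooses a string, and both learn whether the strings are equal. An \emph{operation} is an equality query or the sending of a bit. The next operation may depend on anything that both agents know, since announcing its type costs only a constant factor.

\begin{lemma}\label{lem:tools}
\begin{enumerate}
\item A public-coin procedure that is always correct, and uses at most $q$ operations in expectation on every input, yields a randomized protocol with $O(q)$ bits.
\item If the agents hold sets of known total size $k$, both can learn the intersection with $O(k)$ expected operations.
\item Two numbers in $[k]$ can be compared with one operation if they are equal, and with $O(\log\log k)$ operations otherwise.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Stop after $20q$ operations, which causes failure with probability at most $1/20$. A bit can be sent by an equality query. For fixed coins, apply Theorem~3.1 of \citet{HR24} with $\delta=1/20$. It states that a deterministic protocol with $q'$ equality queries and arbitrary outputs can be simulated with error $\delta$ using $O(q'+\log(1/\delta))$ bits.

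(ii) As in \citet{BCKWY14}, hash the objects at random into $k$ buckets, exchange the bucket sizes in unary, and query every pair that shares a bucket. There are at most $2k$ such pairs in expectation.

(iii) If the numbers differ, find their first differing bit by binary search \citep{Nisan93}.
\end{proof}

\section{BAL --- Batched AL}\label{sec:bal}

Naming one object at a time costs $\log m$ bits per object. BAL avoids this by balancing two effects. Where the preferences are similar, each agent can cheaply learn the other's preferences in detail. Where they are dissimilar, the agents can take many objects at once without envy, and rough knowledge is enough.

Each agent $i$ fixes a linear order that refines $\pref_i$. Let $P_i(t)$ be its first $t$ objects. Starting from $t_0=0$, and until $t_s=m$, define
\[
d_s=|P_1(t_s)\setminus P_2(t_s)|,\qquad b_s=\max\{1,\lfloor d_s/3\rfloor\},\qquad t_{s+1}=t_s+b_s .
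\]
Since $d_s\le m-t_s$, the sequence never exceeds $m$. We have $d_s\le5b_s$, so $\sum_s d_s\le5m$. Also, $d_s\ge3b_s$ whenever $b_s\ge2$. We call $P_i(t_{s+1})\setminus P_i(t_s)$ \emph{block $s$} of agent $i$.

An indifference class of $i$ is \emph{split} if it meets more than one of her blocks. Each split class is a \emph{tier} of $i$. The unsplit classes inside any one block, if there are any, together form a tier as well. Thus the tiers partition $O$ into runs of consecutive indifference classes.

\begin{lemma}\label{lem:tiers}
With $O(m)$ expected operations, both agents can learn the blocks and tiers of both agents.
\end{lemma}

\begin{proof}
Suppose that both know $J_s=P_1(t_s)\cap P_2(t_s)$. Then they know $d_s=t_s-|J_s|$ and hence $t_{s+1}$. They learn $J_{s+1}$ by intersecting the sets $P_i(t_{s+1})\setminus J_s$, which have size $d_s+b_s\le6b_s$. In total this takes $O(m)$ expected operations.

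For each $o\in J_{s+1}\setminus J_s$, each agent $i$ also sends $s-s'$ in unary, where $s'$ is her block containing $o$. This object lies in $P_i(t_u)\setminus P_{-i}(t_u)$ for all $s'<u\le s$. Hence these messages have total length at most $2m+2\sum_u d_u=O(m)$, and they determine the blocks. Finally, each agent reports for every object whether its class meets the preceding block and whether it meets the following block. This determines the tiers.
\end{proof}

Let $R$ be the set of remaining objects, and call all other objects \emph{gone}. A \emph{pick} by agent $i$ moves one of her best objects in $R$ to $p(i)$. Among these she takes one that is worst for $-i$, with further ties broken by a fixed order. Breaking ties against the other agent's preferences is the idea behind the priority orders of GAL. BAL is stated as Algorithm~\ref{alg:bal}.

\begin{algorithm}[ht]
\caption{BAL}\label{alg:bal}
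\begin{algorithmic}[1]
\STATE Exchange blocks and tiers; $R\leftarrow O$; $p(1),p(2)\leftarrow\emptyset$
\WHILE{$R\ne\emptyset$}
\STATE For $i=1,2$, let $T_i$ be the best tier of $i$ that meets $R$, and let $w_i=|T_i\cap R|$
\IF{$\max(w_1,w_2)\ge2$}
\STATE $k\leftarrow\lfloor\max(w_1,w_2)/2\rfloor$
\STATE One agent makes $k$ picks and then the other does, in the order given by Lemma~\ref{lem:order}\label{step:batch}
\ELSIF{the agents' best remaining objects differ}
\STATE Each agent picks once\label{step:differ}
\ELSE
\STATE Let $o^*$ be the common best remaining object
\IF{some agent $i$ weakly prefers an object of $R\setminus\{o^*\}$ to an object of $p(-i)$}\label{step:test}
\STATE Agent $-i$ picks once, and then agent $i$ picks once\label{step:conflict}
\ELSE
\STATE Move $o^*$ to the contested pile
\ENDIF
\ENDIF
\ENDWHILE
\RETURN $p$
\end{algorithmic}
\end{algorithm}

\begin{example}
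Consider the profile
\begin{align*}
\pref_1:&\quad\{o_1,o_2,o_3,o_4\},o_5,o_6,o_7\\
\pref_2:&\quad o_1,o_2,o_3,o_4,o_5,o_7,o_6.
\end{align*}
In the first round, $w_1=4$ and $k=2$. Agent~2 picks $o_1,o_2$, and agent~1 picks $o_4,o_3$. In the second round, $o_5$ goes to the contested pile. In the third, agent~1 picks $o_6$ and agent~2 picks $o_7$.
\end{example}

An object enters the pile only when it is the unique best remaining object of both agents. Hence the following holds throughout:
\begin{itemize}
\item[($*$)] Each agent weakly prefers her own objects, and strictly prefers the objects in the pile, to all remaining objects.
\end{itemize}

\begin{lemma}\label{lem:safe}
Suppose that $p$ is EF and ($*$) holds. Let $-j$ make $k$ picks, and then let $j$ make $k$ picks, the last being $y$. If $j$ weakly prefers $y$ to at least $k$ of the objects now held by $-j$, then the new assignment is EF.
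\end{lemma}

\begin{proof}
Let each agent hold $h$ objects before the picks, and let $S$ be a top set of one agent. If $S$ contains no newly picked object, the counts in $S$ are unchanged. Otherwise, by ($*$), $S$ contains all $h$ old objects of that agent.

If the agent is $-j$, then $S$ contains all her new objects or none of the new objects of $j$. If the agent is $j$, then either $y\in S$, so that $S$ contains all her $h+k$ objects, or $y\notin S$, so that $S$ omits at least $k$ objects of $-j$. In each case she holds at least as many objects of $S$ as the other agent.
\end{proof}

\begin{lemma}\label{lem:order}
If $p$ is EF before Step~\ref{step:batch}, then one of the two orders keeps it EF. Agents who know $R$, the blocks and the tiers can find this order with two bits.
\end{lemma}

\begin{proof}
Choose $i$ with $w_i\ge2k$. In either order, all picks of $i$ lie in $T_i$. We verify the hypothesis of Lemma~\ref{lem:safe} in three cases.

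\emph{Case 1: some agent $j$ has at least $2k$ equally good best objects in $R$.} One bit from each agent detects this case. Let $-j$ go first. All picks of $j$ are then best objects of $R$ for her, so she weakly prefers them to the $k$ picks of $-j$.

Now suppose that Case~1 does not apply. Then $T_i$ is not a single class, so it consists of the unsplit classes of some block $s$. Hence all of $P_i(t_s)$ is gone, $b_s\ge2k$, and $d_s\ge3b_s$. Both agents can tell which of the next two cases holds.

\emph{Case 2: $|P_{-i}(t_s)\cap R|\ge2k$.} Let $i$ go first, and consider $D=P_i(t_s)\setminus P_{-i}(t_s)$. Its $d_s\ge k$ objects are gone. If one of them were in $p(-i)$ or in the pile, then by ($*$) all objects of $P_{-i}(t_s)\cap R$ would be best in $R$ for $-i$, which is Case~1. Thus $D\subseteq p(i)$. When $-i$ makes her last pick, some object of $P_{-i}(t_s)$ still remains. So she weakly prefers that pick to every object of $D$.

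\emph{Case 3: $|P_{-i}(t_s)\cap R|<2k$.} Let $-i$ go first. At least $d_s-b_s-2k\ge k$ objects of $P_{-i}(t_s)\setminus P_i(t_{s+1})$ are gone. Agent $i$ strictly prefers every object of $T_i$ to each of them. By ($*$) they belong to $p(-i)$, and $i$ prefers her last pick to all of them.
\end{proof}

For strict preferences, the efficiency of picking sequences goes back to \citet{BK05}. We need a version with indifferences.

\begin{lemma}\label{lem:picks}
Let $p$ result from a sequence of picks from a set $S$, possibly leaving some objects. Let $q$ assign objects of $S$ with $|q(i)|=|p(i)|$ and $q(i)\pref_i^{SD}p(i)$ for both $i$. Then $p(i)\pref_i^{SD}q(i)$ for both $i$.
\end{lemma}

\begin{proof}
We use induction on the number of picks. Let the first pick be $o$, made by $i$. If $o\notin q(i)$, then $q(i)$ contains some $o'\sim_i o$, and $o'\pref_{-i}o$ by the definition of a pick. Exchanging the roles of $o$ and $o'$ in $q$ makes neither agent worse off. It therefore suffices to treat the case $o\in q(i)$. Delete $o$ from $S$, $p$ and $q$, and apply the induction hypothesis.
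\end{proof}

\begin{proposition}\label{prop:guarantees}
The BAL outcome satisfies (G1)--(G4). It is complete if and only if the agents have no common top set of odd size.
\end{proposition}

\begin{proof}
Step~\ref{step:batch} preserves EF by Lemma~\ref{lem:order}. Steps~\ref{step:differ} and~\ref{step:conflict} preserve it by Lemma~\ref{lem:safe} with $k=1$.

Just after an object $o^*$ enters the pile, the gone objects form a top set of each agent $i$. Indeed, by ($*$) she weakly prefers $p(i)$ and the pile to $o^*$, and she strictly prefers $o^*$ to all remaining objects. She also strictly prefers the objects of $p(-i)$ to all remaining objects, because the test in Step~\ref{step:test} failed.

These common top sets cut $O$ into \emph{segments}. Each segment contains exactly one pile object, except that the last may contain none. The outcome $p$ gives each agent $\lfloor|S|/2\rfloor$ objects of each segment $S$. Any EF assignment gives the agents equally many objects of $S$, so it cannot give more. This proves (G1) and (G2). If the pile is nonempty, the first segment is a common top set of odd size. Conversely, such a set rules out a complete EF assignment.

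A pick from a set is also a pick from any subset that contains the picked object. So $p$ results from picks from $p(1)\cup p(2)$. A dominating assignment of these objects would have the same allocation sizes, contrary to Lemma~\ref{lem:picks}. This proves (G3).

Finally, let $q$ be EF with $q(i)\pref_i^{SD}p(i)$ for both $i$. Then $|q(i)|\ge|p(i)|$, so $q$ also gives each agent exactly $\lfloor|S|/2\rfloor$ objects of each segment $S$. Hence $q(i)\cap S\pref_i^{SD}p(i)\cap S$ for every segment. Applying Lemma~\ref{lem:picks} to each segment proves (G4).
\end{proof}

\begin{proposition}\label{prop:linear}
A randomized protocol computes the BAL outcome with $O(m)$ bits.
\end{proposition}

\begin{proof}
After applying Lemma~\ref{lem:tiers}, the agents keep $R$ and $p$ known to both. Choosing the step and the order in a round takes $O(1)$ bits.

Suppose that $j$ is to make $k$ picks. Take the shortest initial run of her tiers that has at least $k$ remaining objects, and let $U$ be the set of these objects. She marks each object of $U$ as better than, tied with, or worse than her $k$th best remaining object. Agent $-j$ then marks the tied objects that are to be picked. This takes $O(|U|)$ bits.

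Let $k_r=\max\{1,\lfloor\max(w_1,w_2)/2\rfloor\}$ in round $r$, and let $k_r=0$ after the last round. In round $r$, the $|U|-k_r$ unpicked objects of $U$ lie in one tier of $j$, and all her better tiers are then exhausted. At most $k_r$ of these objects are taken later in the round. Hence $|U|-2k_r\le2k_{r+1}+1$, and round $r$ costs $O(k_r+k_{r+1})$ bits. It removes at least $k_r$ objects, so all rounds together cost $O(m)$ bits. Writing down the outcome takes $2m$ more bits. Lemma~\ref{lem:tools}(i) completes the proof.
\end{proof}

\section{Tight bounds for two agents}

We first show that neither the linear cost of BAL nor its use of randomness can be avoided.

\begin{proposition}\label{prop:decide}
For even $m$ and strict preferences, deciding whether a complete EF assignment exists takes $\Omega(m)$ bits with randomization and at least $\log m!-m+1$ bits without it.
\end{proposition}

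\begin{proof}
By Proposition~\ref{prop:guarantees}, the answer is yes exactly when there is no common top set of odd size.

For the first bound, both agents rank $\lfloor m/4\rfloor$ groups of four objects in the same order. If two objects are left over, they come last and in opposite orders. Within group $t$, agent~1 uses the order $1234$ if $x_t=1$ and $2143$ otherwise. Agent~2 uses $1234$ if $y_t=1$ and $3412$ otherwise. An odd common top set exists exactly when $x_t=y_t=1$ for some $t$, so Fact~\ref{fact:tribes} applies.

For the second bound, write $\sigma[t]$ for the set of the first $t$ objects in a ranking $\sigma$. The communication matrix is
\[
M(\sigma,\tau)=\prod_{j=1}^{m/2}\mathbf 1\{\sigma[2j-1]\ne\tau[2j-1]\}.
\]
For $J\subseteq[m/2]$, let $\tau_J$ arise from $\tau$ by exchanging positions $2j-1$ and $2j$ for each $j\in J$. The set $\tau_J[2j-1]$ depends on $J$ only through whether $j\in J$. Therefore
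\begin{align*}
F(\sigma,\tau)&:=\sum_J(-1)^{|J|}M(\sigma,\tau_J)\\
&=\prod_{j=1}^{m/2}\Bigl(\mathbf 1\{\sigma[2j-1]=\tau_{\{j\}}[2j-1]\}-\mathbf 1\{\sigma[2j-1]=\tau[2j-1]\}\Bigr).
\end{align*}
Fix $\tau$. If $F(\sigma,\tau)\ne0$, there are two possibilities for each odd prefix of $\sigma$. The odd prefixes determine $\sigma$ up to $2^{m/2-1}$ choices. So each column of $F$ has at most $2^{m-1}$ nonzero entries. Since $F(\sigma,\sigma)=\pm1$, no row is zero, and the supports of a column basis must cover all $m!$ rows. Thus $\operatorname{rank}M\ge\operatorname{rank}F\ge m!/2^{m-1}$. A deterministic protocol uses at least $\log\operatorname{rank}M$ bits \citep{MS82}.
\end{proof}

Next we show that linear cost could not have been reached without changing the rule.

\begin{proposition}\label{prop:gal-lower}
For strict preferences, a randomized protocol for the GAL outcome needs $\Omega(m\log\log m)$ bits.
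\end{proposition}

\begin{proof}
Let $k$ be the largest power of two with $7k\le m$. Agent~1 holds $a_1,\dots,a_k\in[k]$ and agent~2 holds $b_1,\dots,b_k\in[k]$. There are \emph{levels} $1,\dots,2k$. Agent~1 owns the odd levels and places object $o_t$ at level $2a_t-1$. Agent~2 owns the even levels and places $o_t$ at level $2b_t$. Let $N_u$ be the set of objects placed at level $u$. The agents announce all sizes $|N_u|$ in unary, using $O(k)$ bits. They then split the other $m-k\ge6k$ objects publicly into ordered sets $F_u$ with $|F_u|\ge|N_u|+2$. For $u=1,\dots,2k$ in turn, each agent lists $N_u$ if she owns level $u$, and then lists $F_u$ in any case.

We follow GAL level by level. Consider the first time between rounds when all $N_v$ and $F_v$ with $v<u$ are gone. We claim that at most one further object is gone, and that it either lies in $F_u$ or lies in $N_u$ and is held by the owner of level $u$. This is clear for $u=1$. Assume it for $u$. As long as $N_u$ has a remaining object, the owner takes such an object and the other agent takes one from $F_u$, which does not run out. After that, both agents have the same best object, which lies in $F_u$. An object outside $F_u$ can be taken only in the round that removes the last object of $F_u$. That object lies in $F_{u+1}$, or it lies in $N_{u+1}$ and goes to the owner of level $u+1$. This proves the claim.

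It follows that $o_t$ goes to the agent who placed it at the smaller level. So agent~1 receives $o_t$ exactly when $a_t\le b_t$. By Fact~\ref{fact:gt}, the protocol needs $\Omega(k\log\log k)-O(k)$ bits.
\end{proof}

\begin{proposition}\label{prop:gal-upper}
For strict preferences, a randomized protocol computes the GAL outcome with $O(m\log\log m)$ bits.
\end{proposition}

\begin{proof}
If each agent knows her two best remaining objects, a round takes $O(1)$ operations. One query detects a conflict. Giving $o^*$ to $-i$ and the next best object $y$ to $i$ is EF exactly when $i$ ranks some gone object below $y$. Sufficiency follows from ($*$) and Lemma~\ref{lem:safe}. If there is no such object, then $i$ ranks the whole new allocation of $-i$ above $y$ and is envious. She can test the condition from the rank of $y$ and the number of gone objects, which is public.

We define a recursive procedure $\mathrm{Run}(A,B)$. The lists $A$ and $B$ are initial parts of the two rankings of the remaining objects. Each is known to its owner, and the lengths are public. The procedure performs rounds until one list has at most one remaining object. Each agent learns what she received and what remains of her list. Calling it on the full rankings, and then announcing the allocations, gives the GAL outcome. The \emph{size} of a call is $k=|A|+|B|$.

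The agents first compute $I=A\cap B$. An object of $U=A\cup B$ can now be named with $O(\log k)$ bits, by its index in $I$ or its position in its only list. So the call can be performed \emph{directly}, round by round, with $O(k\log k)$ operations. We do so if $k\le k_0$, for a sufficiently large constant $k_0$. Now let $k>k_0$.

\emph{Paths.} Extend $A$ by appending $B\setminus A$ in the order of $B$, and extend $B$ symmetrically. Let $r_1(o)$ and $r_2(o)$ be the positions of $o$ in the extended lists. Consider lattice paths from $(0,0)$ to $(|U|,|U|)$ with unit steps right and up. A step right that ends at $(x,y)$ \emph{gives} agent~1 the object with $r_1=x$, provided that it has $r_2>y$. Steps up give objects to agent~2 symmetrically. A sequence of picks that exhausts $U$ defines a path: for each pick, advance the picker's coordinate to the picked object, and finally complete the path arbitrarily. At $(x,y)$, the remaining objects are those with $r_1>x$ and $r_2>y$.

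View the rounds of this call as picks, counting pile objects as picks by the two agents alternately. Continue until $U$ is exhausted, always letting an agent with the fewest picks move. This defines a path $\gamma$ along which the agents' numbers of picks differ by at most two. The agents do not know $\gamma$.

\emph{The procedure.} Using public coins, the agents sample each object of $U$ independently with probability $\rho=1/\log k$. They announce both positions of every sampled object, at expected cost $O(k)$. Let $\gamma'$ be the path defined by alternate picking on the sample alone. Mark a point $(x_s,y_s)$ of $\gamma'$ after every $\lceil k^{3/4}\rceil$ steps, and mark its endpoint. Put $A_s=\{o\in A:r_1(o)\le x_s\}$ and $B_s=\{o\in B:r_2(o)\le y_s\}$, with $A_0=B_0=\emptyset$. For each $o\in I$, the agents use Lemma~\ref{lem:tools}(iii) to compare its two \emph{indices}: the least $s$ with $o\in A_s$ and the least $s$ with $o\in B_s$.

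In stage $s=1,2,\dots$, they call Run on the remaining parts of $A_s$ and $B_s$. If afterwards $A_s=A$ has at most one remaining object, or $B_s=B$ does, the call is over. Otherwise, call the remaining entries of $A_s$ and $B_s$ the \emph{leftovers}. If there are at most $k^{2/3}$ of them, the agents name them and go to the next stage. If there are more, they finish the call directly. Before returning or finishing directly, they tell each other which objects of $I$ are gone, using $O(k)$ bits.

Each agent knows her list at the start of stage $s$. For example, an object of $A_s\setminus A_{s-1}$ is gone exactly when it lies in $B_{s-1}$ and was not named as a leftover of stage $s-1$. Agent~1 knows whether it lies in $B_{s-1}$ from the comparison of indices.

\emph{There are few leftovers.} Consider the subsets of $U$ given to one agent by an initial part of $\gamma$, and those cut out by axis-parallel rectangles in the coordinates $(r_1,r_2)$. These $O(k^4)$ sets do not depend on the sample. By Hoeffding's inequality, with probability at least $1-1/k$, each such set $S$ contains $\rho|S|\pm\Delta$ sampled objects, where $\Delta=3\sqrt{k\log k}$. Assume this. Then, on any stretch of $\gamma$ or $\gamma'$, the numbers of sampled objects given to the two agents differ by $O(\Delta)$.

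Suppose that stage $s$ does not end the call. By symmetry, assume that $A_s\ne A$ and that $A_s$ has at most one remaining object. Then at most one remaining object has $r_1\le x_s$. Let $(x_s,y)$ be the first point of $\gamma$ with first coordinate $x_s$. This point is reached at the latest during the second further pick of agent~1, and hence within $O(1)$ further picks. So all but $O(1)$ leftovers lie in
\[
H=\{o\in U:r_1(o)>x_s,\ y<r_2(o)\le y_s\}.
\]
If $y\ge y_s$, then $H$ is empty. Otherwise, consider $\gamma$ up to $(x_s,y)$ and $\gamma'$ up to $(x_s,y_s)$, and keep the stretches after their last common point. There $\gamma$ runs below and to the right of $\gamma'$. Hence every object that the stretch of $\gamma'$ gives to agent~1 is also given to her by the stretch of $\gamma$. Likewise, the stretch of $\gamma'$ gives agent~2 everything that the stretch of $\gamma$ gives her, and in addition all of $H$. Let $n_i$ and $n_i'$ count the sampled objects given to $i$ by the two stretches. The number of sampled objects in $H$ is at most
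\[
n_2'-n_2\le(n_2'-n_1')+(n_1-n_2)=O(\Delta).
\]
Thus $|H|=O(\Delta\log k)$, and there are at most $k^{2/3}$ leftovers.

\emph{Cost.} A call finishes directly with probability at most $1/k$. It has $O(k^{1/4})$ stages and passes at most $\eta k$ leftovers to later stages, where $\eta=O(k^{-1/12})$. So, apart from its subcalls and its comparisons of unequal indices, it uses $O(k)$ expected operations. Each subcall has size at most $k^{4/5}$. Their total size is at most $k$ plus the number of leftovers passed on.

By induction, a call of size $k$ and all its descendants together pass on at most $k(1-k^{-1/20})$ leftovers, because
\[
\eta k+(1+\eta)k(1-k^{-1/25})\le k(1-k^{-1/20})\qquad\text{for }k>k_0 .
\]
Hence at most $2m$ leftovers are passed on overall, and the calls at any one depth have total size at most $4m$. The depth is $O(\log\log m)$.

Finally, an object in both lists of stage $s$ either is a leftover or has both indices equal to $s$. So if a call makes $e$ unequal comparisons, the intersections of its subcalls have total size at most $|I|-e$ plus the number of leftovers it passes on. Summing over all calls shows that there are at most $3m$ unequal comparisons. Each costs $O(\log\log m)$ operations. Lemma~\ref{lem:tools}(i) completes the proof.
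\end{proof}

Propositions~\ref{prop:guarantees}--\ref{prop:gal-upper} together prove Theorem~\ref{thm:two}.

\section{Three or more agents}

We arrange the agents in groups of three. Two members of each group have almost the same ranking, and their allocations encode a truth assignment. The third member uses her ranking to impose private conditions on the truth assignments of all groups.

A \emph{labelling} attaches a literal over $V$ Boolean variables to each of $Q$ \emph{literal objects}, so that every variable has as many positive as negative objects. An object is \emph{true} if its literal is true. A \emph{level function} maps the literal objects to $\{0,\dots,Q\}$. A truth assignment \emph{respects} it if, for every $t$, at most $t$ true objects have level at most $t$.

\begin{lemma}\label{lem:encode}
Let $n\ge3$, $g=\lfloor n/3\rfloor$ and $K\ge3V+2Q$. For each $j\in[g]$, take a separate set of $Q$ literal objects with a labelling and with level functions $\lambda_{1j},\dots,\lambda_{gj}$. There is a strict profile on $nK$ objects, with agents $a_j,b_j,c_j$ for $j\in[g]$ and $n-3g$ further agents, such that:
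\begin{enumerate}
\item the rankings of $a_j$ and $b_j$ depend only on labelling $j$, the ranking of $c_i$ depends only on $\lambda_{i1},\dots,\lambda_{ig}$, and the other rankings are fixed;
\item a complete EF assignment exists if and only if, for every $j$, some truth assignment respects all of $\lambda_{1j},\dots,\lambda_{gj}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We call $a_j$ and $b_j$ the \emph{twins} of group $j$, and $c_j$ its \emph{checker}. The group has $W=K-V-Q/2$ \emph{pair gadgets}. Each has two objects, ranked $\alpha,\beta$ by $a_j$ and $\beta,\alpha$ by $b_j$. For each variable, with $r$ positive and $r$ negative objects say, the group has a \emph{variable gadget} ranked as follows:
\begin{align*}
a_j:&\quad e,\ z_0,\ z_1,\ \dots,\ z_{2r+1}\\
b_j:&\quad z_0,\ z_1,\ \dots,\ z_{2r+1},\ e.
\end{align*}
Here $z_1,z_3,\dots,z_{2r-1}$ are the positive objects and $z_2,z_4,\dots,z_{2r}$ are the negative objects. The object $e$ and the two \emph{ends} $z_0,z_{2r+1}$ are new. Each checker has $K-V$ \emph{private} objects. Each further agent has $K$ private objects and ranks them first. This gives $3K$ objects per group and $nK$ in all.

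Both twins list their pair gadgets, then their variable gadgets, and then all other objects. They use the same order except inside their gadgets. Checker $c_i$ lists the following parts, with unspecified choices fixed in advance:
\begin{enumerate}[label=(\arabic*)]
\item $V$ of her private objects;
\item the $2V$ ends of group $i$;
\item $2V$ $\alpha$-objects from every group;
\item $Q$ more of her private objects;
\item $Q$ more $\alpha$-objects from every group;
\item for $t=0,\dots,Q$: one more private object if $t\ge1$, followed by the literal objects $o$ of every group $j$ with $\lambda_{ij}(o)=t$;
\item her other private objects;
\item all other objects.
\end{enumerate}
There are enough objects, since $W\ge2V+Q$ and $K-V\ge V+2Q$. Property (i) is immediate.

Suppose that a complete EF assignment exists. Every agent then has $K$ objects. The twins of a group get equally many objects from each of their gadgets. They get no other object, since each other object is the difference of two common top sets. A twin can get at most one object from a pair gadget and at most $r+1$ from a variable gadget. These bounds sum to $W+Q/2+V=K$, so all are attained. Hence $a_j$ gets every $\alpha$ of her group, $b_j$ gets every $\beta$, and the twins leave exactly one object of each variable gadget.

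Agent $a_i$ holds $2V$ objects in part (3) of the ranking of $c_i$. To avoid envy, $c_i$ must hold all of part (1) and one end of each variable gadget of group $i$. Consider the other objects of such a gadget. The twins hold equally many objects from earlier gadgets. So $a_i$ gets $e$. On every prefix of the $z$-objects, $b_i$ must hold at least as many objects as $a_i$, and at most one more. The $z$-objects therefore go alternately to $b_i,a_i,\dots,b_i$. Call the variable true if the checker holds $z_{2r+1}$ and false if she holds $z_0$. Then the literal objects held by $a_i$ are exactly the true ones of her group.

Now consider the ranking of $c_i$ up to the end of level $t$ in part (6). She holds at most $2V+Q+t$ of these objects. Agent $a_j$ holds $2V+Q$ $\alpha$-objects among them, together with the true objects of group $j$ with $\lambda_{ij}\le t$. Hence $\lambda_{ij}$ is respected.

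Conversely, take truth assignments that respect all level functions. Allocate the gadgets as just described, and give all private objects to their owners. Everyone gets $K$ objects, and the further agents envy nobody. The twins do not envy each other within any gadget. Their checker holds $V$ objects of their gadgets, but each twin ranks $W\ge V$ of her own objects above these. Each twin also ranks all her $K$ objects above everything outside her gadgets. So the twins envy nobody.

All objects of $c_i$ lie in parts (1)--(7), where the only other owners are twins. Agent $b_j$ holds at most $V$ objects in part (2) and $Q/2$ in part (6), and these are offset by parts (1) and (4). The objects of $a_j$ in parts (3) and (5) are offset by parts (1), (2) and (4). Those in part (6) are offset by the private objects there, because $\lambda_{ij}$ is respected. So $c_i$ envies nobody.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:many}]
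We describe level functions by \emph{tests}. A test is a sequence of disjoint sets of literal objects. Each set has a nonnegative integer \emph{allowance} that is at most its size. The test is \emph{passed} if no initial run of sets contains more true objects than its total allowance. Give the objects of each set the total allowance up to and including that set as their level, and give unused objects level $Q$. Then passing the test is the same as respecting the level function. We build tests by concatenating three kinds of pieces.

Let $L=2^\ell$. If $g\ge2$, let $h$ be the largest power of two with $h\le g/2$. If $g=1$, let $h=1$. Each group has variables $X_x$ for $x\in[L]$, variables $Y_w,Y'_w$ for $w\in\{0,1\}^\ell$, and $\log h$ variables that encode a number $Z\in[h]$.

\emph{The public piece.} We require that exactly one $X_x$, one $Y_y$ and one $Y'_{y'}$ is true, and that the words $y$ and $y'$ have a $1$ in a common position. A circuit with $O(L)$ binary gates checks this. To obtain the bits of $y$, compute along a binary tree, for every word of length at most $\ell$, the disjunction of the $Y_w$ that extend it. Bit $b$ of $y$ is then the disjunction of these values over the words of length $b$ that end in $1$. With an auxiliary variable for each gate, the requirement becomes a CNF formula with $O(L)$ occurrences of literals.

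For each clause with $s$ literals, take $s$ objects labelled with their negations, with allowance $s-1$. Follow them by $s$ objects labelled with the literals themselves, with allowance $1$. Exactly $s$ of these $2s$ objects are true. So the piece is passed exactly when all clauses hold, and it leaves no allowance unused.

\emph{The guard for $i\in[h]$.} This is one set of $\log h$ objects that are all true exactly when $Z=i$. Its allowance is $\log h$. It is always passed, and it leaves unused allowance exactly when $Z\ne i$.

\emph{The piece for a function $f:[L]\to\{0,1\}^\ell$.} For each word $w$ in increasing order, take a set with allowance $1$ whose objects are labelled $\neg Y_w$ and $X_x$ for $x\in f^{-1}(w)$. Then make a second sweep with fresh objects in decreasing order of $w$. Suppose that the public piece is passed, with $X_x$ and $Y_y$ true. In the first sweep, the number of true objects up to $w$ exceeds the allowance up to $w$ by
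\[
\mathbf 1\{f(x)\le w\}-\mathbf 1\{y\le w\}.
\]
In the second sweep the inequalities are reversed. The excess is always at most $1$, and it is $0$ at the end of each sweep. Thus the piece is always passed if unused allowance is carried into it. Otherwise it is passed exactly when $y=f(x)$. There is an analogous piece for $Y'$.

Different checkers can use the same literal objects. Besides the objects of the public piece, a group needs four objects for each $X_x$, two for each $\neg Y_w$ and $\neg Y'_w$, and one for each literal of the variables encoding $Z$. After adding unused objects to balance the signs, we have $V+Q=O(L+\log h)$. If $c_0$ is large enough, we can therefore choose $L=\Theta(K)$ with $3V+2Q\le K$.

\emph{Suppose that $g\ge2$.} Alice holds functions $f_{ij}$ and Bob holds functions $f'_{ij}$, for $i\in[h]$ and $j\in[g]$. The test of $c_i$ on group $j$ consists of the public piece, the guard for $i$, and the piece for $f_{ij}$ on $Y$. The test of $c_{h+i}$ consists of the public piece, the guard for $i$, and the piece for $f'_{ij}$ on $Y'$. Any other checker has empty tests. All tests on group $j$ are passed exactly when the public piece is passed with $y=f_{Zj}(x)$ and $y'=f'_{Zj}(x)$. By Lemma~\ref{lem:encode}, a complete EF assignment exists if and only if
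\[
\bigwedge_{j\in[g]}\ \bigvee_{i\in[h],\,x\in[L],\,b\in[\ell]}\bigl(f_{ij}(x)_b\wedge f'_{ij}(x)_b\bigr).
\]
Alice can simulate $c_1,\dots,c_h$, and Bob can simulate all other agents. By Fact~\ref{fact:tribes}, the protocol needs $\Omega(ghL\ell)=\Omega(n^2K\log K)=\Omega(nm\log(m/n))$ bits.

\emph{Suppose that $g=1$,} so that $n\le5$. Alice holds $f$ and Bob holds $f'$. The only checker uses the public piece, the piece for $f$ on $Y$, and the piece for $f'$ on $Y'$. We arrange that her ranking reveals little about $f$. Alice announces the numbers $|f^{-1}(w)|$ in unary, using $2L$ bits. Each sweep for $f$ has a fixed set of $L$ objects that are to carry $X$-labels. These objects are distributed over the sets of the sweep in a fixed order, according to the announced numbers. Alice then privately labels those in the set for $w$ with the variables $X_x$, $x\in f^{-1}(w)$. The multiset of labels does not depend on $f$, so the signs remain balanced.

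Now Alice knows the labelling and Bob knows the level function. By Lemma~\ref{lem:encode}(i), Alice can simulate the twins and Bob the other agents. A complete EF assignment exists exactly when $f(x)_b=f'(x)_b=1$ for some $x$ and $b$. By Fact~\ref{fact:tribes}, the protocol needs $\Omega(L\ell)-2L$ bits. For large enough $c_0$, this is $\Omega(nm\log(m/n))$.
\end{proof}

\section{Discussion}

Two agents can obtain all the guarantees of GAL by exchanging a constant number of bits per object. To do so they must use randomness, and they must give up the particular outcome that GAL selects. With a third agent, the completeness guarantee alone costs a constant fraction of full revelation. A procedure in the style of AL, in which each object is named only a bounded number of times, uses $O(m\log m)$ bits. When $n$ divides $m$ and $m\ge n^{1+\varepsilon}$, Theorem~\ref{thm:many} shows that this falls short by a factor of order $n$.

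Some questions remain. Proposition~\ref{prop:gal-upper} assumes strict preferences, and we do not know whether the GAL outcome costs more with indifferences. Theorem~\ref{thm:many} does not match the cost of full revelation when $m=n^{1+o(1)}$. Finally, its proof relies on (G2). It would be interesting to know whether three agents can find some maximal EF assignment with $O(m)$ bits.

\end{document}
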